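\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newcommand{\cX}{\mathcal X}
\newcommand{\fc}{\mathtt c}
\newcommand{\fC}{\mathtt C}
\newcommand{\fD}{\mathfrak D}
\newcommand{\fK}{\mathfrak K}
\newcommand{\sfu}{\mathsf u}
\newcommand{\sfv}{\mathsf v}
\newcommand{\sfw}{\mathsf w}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\del}{\partial}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
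\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Neural Tangent Hierarchy from Symmetry and Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Yau \cite{HY} described the gradient flow of a deep network of width $m$ by a hierarchy of kernels, the neural tangent hierarchy (NTH). Their main theorem says that the $r$-th kernel, multiplied by $m^{r/2-1}$, starts within $m^{-1/2}$ of a deterministic limit and stays bounded for a long time, both up to logarithms. Its proof combines iterated Gaussian conditioning, a classification of the terms in the kernels, and a differential inequality of high order.

We give a short proof that needs none of these. Since the neurons are exchangeable, a given neuron has typical size with probability at least $3/4$. Gaussian concentration turns this into a bound for all neurons, at initialization and during training. The limit exists because a wide network can be interpolated with several independent narrow ones. The argument does not need linear independence of the inputs, and it reaches times of order $\sqrt m$ up to logarithms.
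\end{abstract}

\section{Introduction}

A very wide neural network trains almost like a linear model. To understand a network of finite width, one has to know the size of the corrections to this model, order by order. Huang and Yau \cite{HY} obtained such estimates for deep fully-connected networks through a detailed analysis of the joint law of the vectors that appear in the corrections. \emph{How much does one need to know about this law?} We show that its symmetry, together with standard properties of the Gaussian weights, is enough.

We keep the model of \cite{HY}. There are $H$ hidden layers of width $m$, and an input $x=x^{(0)}\in\bR^d$ is mapped to
\begin{equation}
x^{(\ell)}=\frac1{\sqrt m}\sigma(W^{(\ell)}x^{(\ell-1)}),\quad 1\leq\ell\leq H,\qquad f(x,\theta)=a^\top x^{(H)}.
\end{equation}
The parameter $\theta$ consists of $W^{(1)}\in\bR^{m\times d}$, $W^{(2)},\dots,W^{(H)}\in\bR^{m\times m}$ and $a\in\bR^m$. Its initial value $\theta_0$ has independent entries $W^{(\ell)}_{ij}\sim\mathcal N(0,\sigma_w^2)$ and $a_i\sim\mathcal N(0,\sigma_a^2)$. Given inputs $\cX=\{x_1,\dots,x_n\}$ and labels $y_1,\dots,y_n$, put $f_\al=f(x_\al,\cdot)$. All layers follow the gradient flow
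\begin{equation}\label{e:gd}
\del_t\theta_t=-\nabla L(\theta_t),\qquad L=\frac1{2n}\sum_{\al=1}^n(f_\al-y_\al)^2.
\end{equation}

\subsection{Neural Tangent Kernel}

The neural tangent kernel (NTK) of \cite{JGH} and the higher order kernels of \cite{HY} are the following functions of $\theta$:
\begin{equation}\label{e:defK}
\begin{split}
K^{(2)}(x_\al,x_\beta)&=\nabla f_\al\cdot\nabla f_\beta,\\
K^{(r+1)}(x_{\al_1},\dots,x_{\al_r},x_\beta)&=\nabla K^{(r)}(x_{\al_1},\dots,x_{\al_r})\cdot\nabla f_\beta .
\end{split}
\end{equation}
In \cite[Section 3]{HY} the second line is written out as a list of replacement rules. We write $K^{(r)}_t$ and $f_\al(t)$ for the values at $\theta_t$. The NTK drives the outputs, and each further kernel drives the one before it. Thus the size of $K_t^{(3)},K_t^{(4)},\dots$ measures how far training is from kernel regression.

\subsection{Contribution}

We reprove the main theorem of Huang and Yau \cite[Theorem 2.3]{HY}, in a somewhat stronger form. The difficulty is to bound the entries of vectors in which the same random matrices and their transposes occur many times. We handle it as follows.
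\begin{itemize}
\item One induction (Lemma \ref{l:ball}) bounds these entries, both at initialization and during training. It replaces the Gaussian representation of the vectors in \cite[Appendix A]{HY} and the case analysis in \cite[Proposition B.2]{HY}.
\item The limiting kernels come from comparing two widths. We never compute them, so there are no Gram matrices to invert and no nondegeneracy to prove.
\item The estimate during training follows from the stability of the flow in its starting point. This replaces the differential inequality of order $p+1$ in \cite[Proposition B.3]{HY}, and extends the time range from $m^{p/(2p+2)}$ to $m^{1/2}$, up to logarithms.
\end{itemize}
The only results we quote are three classical Gaussian facts, stated in Section \ref{s:outline}. For completeness we also derive the approximation by the truncated hierarchy.

\subsection{Notations}

An integer $p\geq1$ is fixed throughout. Positive constants $\fc,\fC,\fC'$ may change between lines. They depend on $p,H,\sigma,\sigma_w,\sigma_a$ and on the bounds in the assumptions below, and not otherwise on $m,n,d$ or the data. The notation $X\lesssim Y$ means $X\leq\fC Y$, and $m$ is always larger than a constant. Probabilities are measured by a free parameter $\kappa\geq\ln m$, on which no constant depends.

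We use $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry of a vector or kernel, and $\|\cdot\|_{2\to2}$ for the operator norm. The closed Euclidean ball in parameter space with center $\theta$ and radius $R$ is $B(\theta,R)$, and $\nabla$ is the gradient or Jacobian in $\theta$. For $u,v\in\bR^m$, the entrywise product is $u\odot v$ and the average is $\av v=m^{-1}\sum_iv_i$. The average over a set $I$ of coordinates is $\av v_I$.

\subsection{Related Work}

The closest work is \cite{HY} itself. From it we take the hierarchy, the expression of the kernels through averages of vectors, the role of entrywise bounds, the parity argument for odd kernels, and the Gr\"onwall argument for the truncation. Li, Luo and Yip \cite{LLY} applied the NTH to residual networks. Dyer and Gur-Ari \cite{DG} derived finite width corrections from a conjecture on correlation functions, which was proved for polynomial activations in \cite{AG}.

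The vectors we study are instances of Yang's tensor programs \cite{Yang}, whose limits are usually found by Gaussian conditioning. Recent work has made that method quantitative. Agazzi, Mosig Garc\'ia and Trevisan \cite{AMT} obtain the rate $m^{-1/2}$ for forward passes. Mosig Garc\'ia \cite{MG} adds backward passes and the NTK under a nondegeneracy condition, and treats a fixed training time. Wen et al.\ \cite{Wen} prove a central limit theorem for a fixed program with transposes, assuming a number of derivatives that grows with the program. Entrywise bounds have also been proved by moment estimates, in the interpolation proof of universality by Golikov and Yang \cite{GY}, and by leave-one-out arguments, with constants depending on the number of training steps \cite{HI}. These results do not reach training times that are a power of $m$, and we know of no earlier second proof of \cite[Theorem 2.3]{HY}.

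Two further ideas in our proof are borrowed. Interpolating between a system and independent subsystems, in order to show that a limit exists, is the method of Guerra and Toninelli \cite{GT} for spin glasses. The stability of gradient descent for an almost convex loss was used by Richards and Rabbat \cite{RR} to study generalization. The underlying fact, that entrywise bounds make the Hessian of a wide network of order $m^{-1/2}$, appears in the work of Liu, Zhu and Belkin \cite{LZB}.

\section{Main results}

\begin{assumption}\label{a:sigma}
The function $\sigma$ is smooth, and $\|\sigma^{(q)}\|_\infty\leq\fC$ for $1\leq q\leq p+2$.
\end{assumption}

\begin{assumption}\label{a:data}
The data satisfy $\max_\al\|x_\al\|_2\leq\fC$, $\ n^{-1}\sum_\al y_\al^2\leq\fC$ and $n\leq m^{\fC}$.
\end{assumption}

These assumptions are weaker than those of \cite{HY}, which ask for $2p+1$ bounded derivatives and for any $2p+1$ inputs to be uniformly linearly independent. The bound on $n$ is a convention of \cite[Section 1.3]{HY}, and the bound on the labels is implicit in \cite[(B.1)]{HY}.

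\begin{theorem}\label{t:main1}
Let Assumptions \ref{a:sigma} and \ref{a:data} hold. The flow \eqref{e:gd} exists for all $t\geq0$ and satisfies the NTH:
\begin{align}
\del_tf_\al(t)&=-\frac1n\sum_{\beta=1}^nK^{(2)}_t(x_\al,x_\beta)(f_\beta(t)-y_\beta),\label{e:nth1}\\
\del_tK^{(r)}_t(x_{\al_1},\dots,x_{\al_r})&=-\frac1n\sum_{\beta=1}^nK^{(r+1)}_t(x_{\al_1},\dots,x_{\al_r},x_\beta)(f_\beta(t)-y_\beta),\quad r\geq2.\label{e:nth2}
\end{align}
For $2\leq r\leq p+1$ there are deterministic kernels $\fK^{(r)}:\cX^r\to\bR$, independent of $m$, bounded by $\fC$, and zero for odd $r$, with the following property. For every $\kappa\geq\ln m$, with probability at least $1-e^{-\fc\kappa^2}$,
\begin{equation}\label{e:main}
\left\|m^{r/2-1}K^{(r)}_t-\fK^{(r)}\right\|_\infty\leq\kappa^{\fC}\sqrt{\frac{1+t}m}
\qquad\text{for all }\ 2\leq r\leq p+1,\quad 0\leq t\leq\frac{\sqrt m}{\kappa^{\fC'}}.
\end{equation}
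\end{theorem}

Both estimates of \cite[Theorem 2.3]{HY} are cases of \eqref{e:main}. Taking $\kappa=\ln m$ and $t=0$ gives, with probability at least $1-e^{-\fc(\ln m)^2}$,
\begin{equation}\label{e:HY1}
\left\|K_0^{(r)}-\frac{\fK^{(r)}}{m^{r/2-1}}\right\|_\infty\leq\frac{(\ln m)^{\fC}}{m^{(r-1)/2}}.
\end{equation}
Taking for $\kappa$ a small power of $m$ gives, with probability at least $1-e^{-m^{\fc}}$,
\begin{equation}\label{e:HY2}
\|K^{(r)}_t\|_\infty\lesssim\frac1{m^{r/2-1}},\qquad 0\leq t\leq m^{\frac p{2(p+1)}},
\end{equation}
which is \cite[(2.4)]{HY} without its logarithms. The convention of \cite{HY} assigns probability $1-e^{-m^{\fc}}$ to \eqref{e:HY1} as well. That reading is false already for a linear network (Remark \ref{r:sharp}), and this is why we keep the parameter $\kappa$.

The applications in \cite{HY} follow from Theorem \ref{t:main1}. We state them on the event constructed in its proof, on which also $L(\theta_0)\leq\kappa^{\fC}$.

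\begin{corollary}\label{c:change}
Let $p\geq2$. On the event of Theorem \ref{t:main1},
\begin{equation}\label{e:change}
\|\del_tK^{(2)}_t\|_\infty\leq\frac{\kappa^{\fC}\sqrt{1+t}}m,\qquad 0\leq t\leq\sqrt m/\kappa^{\fC'}.
\end{equation}
If moreover the smallest eigenvalue of the matrix $K_0^{(2)}$ is at least $\la>0$, then $L(\theta_t)\leq e^{1-\la t/n}L(\theta_0)$ for
\begin{equation}\label{e:time}
0\leq t\leq\sqrt{\la m/n}\big/\kappa^{\fC'}.
\end{equation}
\end{corollary}

The truncated NTH is the system \eqref{e:nth1}, \eqref{e:nth2} for unknowns $\tilde f,\tilde K^{(2)},\dots,\tilde K^{(p)}$, with the same initial values as $f,K^{(2)},\dots,K^{(p)}$, closed by setting $\tilde K^{(p+1)}=0$.

\begin{theorem}\label{t:main2}
Let $p$ be even. On the event of Theorem \ref{t:main1}, suppose that the smallest eigenvalue of $K_0^{(2)}$ is at least $\la>0$. Then the truncated NTH has a solution in the range \eqref{e:time}, and there
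\begin{align*}
\|f(t)-\tilde f(t)\|_2&\leq\kappa^{\fC}\frac{(1+t)t^{p-1}\sqrt n}{m^{p/2}}\min\Big\{t,\frac n\la\Big\},&
\|K_t^{(2)}-\tilde K_t^{(2)}\|_\infty&\leq\kappa^{\fC}\frac{(1+t)t^{p-1}}{m^{p/2}}.
\end{align*}
\end{theorem}

For $\kappa=\ln m$ this is \cite[Theorem 2.6]{HY}, except for the prefactor $(\ln m)^{\fC}$, which is omitted there.

\begin{remark}\label{r:sharp}
The two departures from the wording of \cite{HY} are forced. Take $H=1$, $\sigma(z)=z$, $\sigma_w=\sigma_a=1$, $y_\al=0$ and $x_\al=(e_0+e_\al)/\sqrt2$, with $e_0,\dots,e_n$ orthonormal. The assumptions of \cite{HY} hold, and
\[
mK^{(2)}(x_\al,x_\al)=\|a\|_2^2+\|W^{(1)}x_\al\|_2^2 .
\]
At time $0$ this is a $\chi^2_{2m}$ variable. For $1\leq s\leq\sqrt m$ it deviates from its mean by $s\sqrt m$, in each direction, with probability at least $e^{-\fC s^2}$. So \eqref{e:HY1} cannot hold with probability $1-e^{-m^{\fc}}$.

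Next, differentiating along the flow and averaging over $\al$ gives
\[
\|\del_tK_t^{(2)}\|_\infty\geq\frac2{mn}\sum_\beta f_\beta(t)^2\geq\frac2mf(\bar x,\theta_t)^2,\qquad \bar x=\frac1n\sum_\beta x_\beta .
\]
Here $\|\bar x\|_2^2\geq1/2$, and $f(\bar x,\theta_0)/\|\bar x\|_2$ is asymptotically standard normal. Taking $p=2$ and $t\to0$ shows that Theorem \ref{t:main2} with a constant prefactor fails with probability bounded away from zero.
\end{remark}

\section{Technique overview}\label{s:outline}

This section sets up the objects used in the proofs. We first record that $\del_tL(\theta_t)=-\|\del_t\theta_t\|_2^2$. By the Cauchy--Schwarz inequality, for any starting point,
\begin{equation}\label{e:length}
\int_s^t\|\del_u\theta_u\|_2\,{\rm d}u\leq\sqrt{(t-s)L(\theta_0)},\qquad 0\leq s\leq t.
\end{equation}
Hence the flow exists for all $t\geq0$. Equations \eqref{e:nth1} and \eqref{e:nth2} are the chain rule applied to \eqref{e:defK}.

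\textbf{Words.} Put $A_\ell=W^{(\ell)}/\sqrt m$ for $2\leq\ell\leq H$. A \emph{word} is an expression built from the letters $\mathbf 1=(1,\dots,1)^\top$, $a$ and $W^{(1)}x_\al$ by the operations
\[
\sfu\mapsto A_\ell\sfu,\qquad \sfu\mapsto A_\ell^\top\sfu,\qquad \sfu\mapsto\sigma^{(q)}(\sfu)\quad(q\geq0),\qquad(\sfu,\sfw)\mapsto\sfu\odot\sfw .
\]
At each width, a word is a smooth function of $\theta$ with values in $\bR^m$. Its \emph{length} is the number of operations in it, and its \emph{order} is the largest $q$ used (zero if there is none). The forward and backward passes consist of words of order at most one:
\begin{gather*}
z^1_\al=W^{(1)}x_\al,\qquad h^\ell_\al=\sigma(z^\ell_\al),\qquad z_\al^{\ell+1}=A_{\ell+1}h_\al^\ell,\\
b^H_\al=\sigma'(z^H_\al)\odot a,\qquad b^\ell_\al=\sigma'(z^\ell_\al)\odot A_{\ell+1}^\top b_\al^{\ell+1}.
\end{gather*}
In these terms $f_\al=\sqrt m\,\av{a\odot h^H_\al}$, and
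\begin{equation}\label{e:grad}
\del_af_\al=\frac{h^H_\al}{\sqrt m},\qquad
\del_{W^{(1)}}f_\al=\frac{b^1_\al x_\al^\top}{\sqrt m},\qquad
\del_{W^{(\ell)}}f_\al=\frac{b^\ell_\al(h_\al^{\ell-1})^\top}m\quad(\ell\geq2).
\end{equation}

\begin{proposition}\label{p:poly}
The function $m^{r/2-1}K^{(r)}(x_{\al_1},\dots,x_{\al_r})$ is a polynomial in the numbers $x_{\al_i}\cdot x_{\al_j}$ and in averages $\av\sfv$ of words of order at most $r-1$ in these $r$ inputs. The polynomial and the form of the words depend only on $r$ and $H$.
\end{proposition}

\begin{proof}
Let $D_\beta=\sqrt m\,\nabla f_\beta\cdot\nabla$. The function in question is $D_{\al_r}\cdots D_{\al_2}\av{a\odot h^H_{\al_1}}$. By \eqref{e:grad},
\begin{align*}
D_\beta a&=h^H_\beta,& D_\beta(A_\ell\sfu)&=A_\ell D_\beta\sfu+\av{h_\beta^{\ell-1}\odot\sfu}\,b_\beta^\ell,\\
D_\beta(W^{(1)}x_\al)&=(x_\al\cdot x_\beta)\,b^1_\beta,& D_\beta(A_\ell^\top\sfu)&=A_\ell^\top D_\beta\sfu+\av{b_\beta^\ell\odot\sfu}\,h_\beta^{\ell-1}.
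\end{align*}
Together with the product and chain rules, these identities show that $D_\beta$ sends a word to a sum of words with polynomial coefficients of the stated kind, and raises the order by at most one. The claim follows, since $D_\beta$ is a derivation that commutes with averaging.
\end{proof}

Every word used below has length bounded in terms of $p$ and $H$. Fix such a bound, and let $\fD$ be the set of all words within this length and of order at most $p+1$. It contains the subwords of its members, and $|\fD|\leq m^{\fC}$.

\textbf{Symmetry.} A permutation matrix $P$ relabels the neurons of all layers at once, by
\[
a\mapsto Pa,\qquad W^{(1)}\mapsto PW^{(1)},\qquad W^{(\ell)}\mapsto PW^{(\ell)}P^\top\quad(\ell\geq2).
\]
This changes each word $\sfv$ into $P\sfv$. Consider the closed set on which the $i$-th entry of $\sfv$ has typical size,
\[
E(\sfv,i)=\big\{\theta:\ |\sfv_i(\theta)|\leq2\|\sfv(\theta)\|_2/\sqrt m\big\}.
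\]
Every $\theta$ belongs to $E(\sfv,i)$ for at least $3m/4$ values of $i$. Therefore, if the law of $\theta$ is invariant under a transitive group of permutations, then
\begin{equation}\label{e:typical}
\bP(\theta\in E(\sfv,i))\geq3/4\qquad\text{for all }\sfv\text{ and }i.
\end{equation}
Relabeling is an isometry that preserves $L$, so it commutes with the flow. Thus \eqref{e:typical} holds for $\theta_t$ at every time $t$.

\textbf{Gaussian facts.} In (G1) and (G3), $\theta$ has independent centered Gaussian coordinates.
\begin{itemize}
\item[(G1)] (Concentration \cite{Borell}.) If the variances are at most $\varsigma^2$ and a closed set $E$ has probability at least $1/2$, then $B(\theta,\kappa)$ misses $E$ with probability at most $e^{-\kappa^2/(2\varsigma^2)}$. So, given $m^{\fC}$ such sets, $\varsigma\leq\fC$ and $\kappa\geq\ln m$, the ball meets all of them with probability at least $1-e^{-\fc\kappa^2}$.
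\item[(G2)] (\cite[Theorem II.13]{DS}.) An $m\times m$ matrix with independent standard Gaussian entries has operator norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$. In particular the same bound holds for the norm of a column.
\item[(G3)] (Heat equation.) Let the variance $\gamma_j(s)$ of $\theta_j$ be affine in $s\in[0,1]$, and let $F$ be smooth with polynomially bounded derivatives of orders $0,1,2$. Then $\bE F(\theta)$ is continuous in $s$, with derivative $\frac12\sum_j\gamma_j'(s)\,\bE\,\del_j^2F(\theta)$ on $(0,1)$.
\end{itemize}

\textbf{Plan.} By \eqref{e:typical} and (G1), a ball of radius $\kappa$ around $\theta_0$ meets all the sets $E(\sfv,i)$. In Appendix \ref{s:initial} we show that on such a ball all words have small entries and small Jacobians. Their averages then concentrate, and (G3) shows that the means converge. In Appendix \ref{s:prior} we observe that the same ball contains, for each $\sfv$, $i$ and integer $t\leq\sqrt m$, a starting point whose trajectory is in $E(\sfv,i)$ at time $t$. These trajectories stay close to $\theta_t$, so the same bounds hold around $\theta_t$. This proves Theorem \ref{t:main1}. Its consequences are derived in Appendix \ref{s:cproof}.

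\section{Discussion and future directions}

The proof uses little about the trained network: its law is symmetric in the neurons, and it depends stably on the initial weights. In exchange, the proof gives no recursion for the values of $\fK^{(r)}$. The theorem does not call for one, and tensor programs remain the tool for computing them.

We mention two questions. The time $\sqrt m$ is the inverse of our bound on the negative curvature of the loss. That bound ignores the decay of the residuals, and it would be interesting to know how far one can go when they decay slowly. It would also be useful to have a version for stochastic gradient descent. The symmetry is still present there, but \eqref{e:length} would need a substitute.

\appendix

\section{Initial Estimates}\label{s:initial}

Define the seminorm
\[
N(\theta)=\frac1{\sqrt m}\max\Big\{\|a\|_2,\ \max_\al\|W^{(1)}x_\al\|_2,\ \max_{\ell\geq2}\|W^{(\ell)}\|_{2\to2}\Big\}\lesssim\frac{\|\theta\|_2}{\sqrt m}.
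\]
Call a ball $B(\theta,R)$ with $R\geq2$ \emph{good} if $N(\theta)\leq R$ and the ball meets $E(\sfv,i)$ for every $\sfv\in\fD$ and every $i$.

\begin{lemma}\label{l:ball}
At every point of a good ball of radius $R$, every $\sfv\in\fD$ satisfies
\[
\|\sfv\|_\infty\leq R^{\fC},\qquad\|\nabla\sfv\|_{2\to2}\leq R^{\fC}.
\]
In particular $\|\nabla\av\sfv_I\|_2\leq R^{\fC}/\sqrt{|I|}$ for every nonempty set $I$ of coordinates.
\end{lemma}

\begin{proof}
We use induction on the length. Suppose that both bounds hold for the proper subwords of $\sfv$. Since $N\lesssim R$ on the ball and $|\sigma^{(q)}(z)|\lesssim1+|z|$, we have $\|\sfv\|_2\leq R^{\fC}\sqrt m$ there, whether $\sfv$ is a letter or the result of an operation.

The Jacobian of a letter is bounded. For the other words, let a dot denote the derivative in a unit direction of parameter space. Then
\[
(\sfu\odot\sfw)^{\displaystyle\cdot}=\dot\sfu\odot\sfw+\sfu\odot\dot\sfw,\qquad
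\sigma^{(q)}(\sfu)^{\displaystyle\cdot}=\sigma^{(q+1)}(\sfu)\odot\dot\sfu,\qquad
(A_\ell\sfu)^{\displaystyle\cdot}=A_\ell\dot\sfu+\dot W^{(\ell)}\frac{\sfu}{\sqrt m},
\]
and likewise for $A_\ell^\top\sfu$. By the induction hypothesis each term has Euclidean norm at most $R^{\fC}$. This bounds $\nabla\sfv$ on the ball.

Finally, given $i$, choose a point $\theta'\in E(\sfv,i)$ in the ball. For any $\theta$ in the ball,
\[
|\sfv_i(\theta)|\leq|\sfv_i(\theta')|+R^{\fC}\|\theta-\theta'\|_2\leq\frac{2\|\sfv(\theta')\|_2}{\sqrt m}+2R^{\fC+1}.
\]
This bounds $\|\sfv\|_\infty$. The exponent increases at each step, but the number of steps is bounded.
\end{proof}

To compare different widths, we prove concentration for a family of laws that includes the initialization. Fix an integer $k$ dividing $m$, and split $\{1,\dots,m\}$ into $k$ blocks of equal size. Put $\Gamma_{ij}=k-1$ if $i,j$ are in the same block, and $\Gamma_{ij}=-1$ otherwise. For $0\leq s\leq1$, let $\bP_s$ be the law of $\theta_0$ with the variances changed to
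\[
\operatorname{Var}W^{(\ell)}_{ij}=\sigma_w^2(1+s\Gamma_{ij}),\qquad 2\leq\ell\leq H.
\]
Thus $\bP_0$ is the initialization. Under $\bP_1$ the matrices $A_\ell$ are block diagonal, with entries of variance $\sigma_w^2/(m/k)$ in the blocks. On each block, a word is then distributed as the same word at width $m/k$. In estimates under $\bP_s$, constants may depend on $k$ but not on $s$.

\begin{lemma}\label{l:conc}
For every $\kappa\geq\ln m$, with $\bP_s$-probability at least $1-e^{-\fc\kappa^2}$, the ball $B(\theta,\kappa)$ is good and
\begin{equation}\label{e:conc}
|\av\sfv_I-\bE_s\av\sfv|\leq\kappa^{\fC}/\sqrt m\qquad\text{for all }\sfv\in\fD\text{ and all blocks }I.
\end{equation}
\end{lemma}

\begin{proof}
The permutations that send blocks to blocks preserve $\bP_s$ and act transitively. So \eqref{e:typical} holds, and the block averages of $\sfv$ have a common median $\nu_\sfv$. For $\ell\geq2$, the matrix $W^{(\ell)}/\sigma_w$ has the law of $\sqrt{1-s}\,G+\sqrt{sk}\,G'$, where $G$ is standard Gaussian and $G'$ is the block diagonal part of an independent copy. Taking the block diagonal part does not increase the operator norm. Hence (G2) and $n\leq m^{\fC}$ give $\bP_s(N\leq\fC)\geq1/2$.

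By (G1), with the stated probability $B(\theta,\kappa)$ meets all the sets
\[
\{N\leq\fC\},\qquad E(\sfv,i),\qquad\{\av\sfv_I\leq\nu_\sfv\},\qquad\{\av\sfv_I\geq\nu_\sfv\}.
\]
Then $N(\theta)\leq\fC+\fC\kappa/\sqrt m\leq\kappa$, so the ball is good. Lemma \ref{l:ball} gives $|\av\sfv_I-\nu_\sfv|\leq\kappa^{\fC}/\sqrt m$ at its center. Since this tail bound holds for every $\kappa\geq\ln m$, we can integrate it to get $|\bE_s\av\sfv-\nu_\sfv|\leq(\ln m)^{\fC}/\sqrt m$, and \eqref{e:conc} follows.
\end{proof}

\begin{proposition}\label{p:limit}
Let $\sfv$ be one of the words in Proposition \ref{p:poly}, with $r\leq p+1$. Let $\mu_m$ be the mean of $\av{\sfv(\theta_0)}$ at width $m$. There is a number $\mu(\sfv)$, independent of $m$, such that
\[
|\mu(\sfv)|\leq\fC,\qquad|\mu_m-\mu(\sfv)|\leq(\ln m)^{\fC}/\sqrt m .
\]
\end{proposition}

\begin{proof}
We discard the inputs that do not occur in $\sfv$, so that $m$ can vary freely. The main step is to show that, for fixed $k$ and large $m$ divisible by $k$,
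\begin{equation}\label{e:compare}
|\mu_m-\mu_{m/k}|=|\bE_0\av\sfv-\bE_1\av\sfv|\leq(\ln m)^{\fC}/\sqrt m .
\end{equation}
The word $\sfv$ has order at most $p$, so (G3) applies and gives
\begin{equation}\label{e:heat}
\del_s\bE_s\av\sfv=\frac{\sigma_w^2}2\sum_{\ell=2}^H\bE_s\bigg[\frac1m\sum_{i,j}\Gamma_{ij}\frac{\del^2\av\sfv}{\del(A_\ell)_{ij}^2}\bigg].
\end{equation}

Fix $\ell$ and write $\del_{ij}=\del/\del(A_\ell)_{ij}$. For any word $\sfu$, the chain rule gives one term of $\del_{ij}\sfu$ for each occurrence of a subword $A_\ell\sfw$ or $A_\ell^\top\sfw$. This term is
\[
\sfw_j\,Me_i\qquad\text{or}\qquad\sfw_i\,Me_j,
\]
respectively. Here $e_i$ is a coordinate vector, and $M$ is the product of the Jacobians of the later operations, which does not depend on $i,j$. Each factor of $M$ is a matrix $A_{\ell'}$ or $A_{\ell'}^\top$, or $\diag(\sfw')$ for a subword $\sfw'$, or $\diag(\sigma^{(q+1)}(\sfw'))$ for a subword $\sigma^{(q)}(\sfw')$.

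For $\sfu=\sfv$, each vector $M^\top\mathbf 1$ is therefore a word of order at most $p+1$. So $m\,\del_{ij}\av\sfv$ is a sum of boundedly many products $\sfu_i\sfu'_j$ with $\sfu,\sfu'\in\fD$. Differentiating again, $m\,\del_{ij}^2\av\sfv$ is a sum of boundedly many terms of the forms
\[
M_{ii}\,\sfw_j\sfu_j,\qquad M_{ij}\,\sfw_i\sfu_j\qquad(\sfu,\sfw\in\fD),
\]
and of the same forms with $i$ and $j$ exchanged.

On the event of Lemma \ref{l:conc} we have $\|M\|_{2\to2}\leq\kappa^{\fC}$, by Lemma \ref{l:ball} and Assumption \ref{a:sigma}. If $i$ lies in the block $I$, then $m^{-1}\sum_j\Gamma_{ij}g_j=\av g_I-\av g$ for every vector $g$. Hence \eqref{e:conc}, applied to the word $\sfw\odot\sfu$, gives
\[
\bigg|\frac1{m^2}\sum_{i,j}\Gamma_{ij}M_{ii}\sfw_j\sfu_j\bigg|\leq\|M\|_{2\to2}\max_I|\av{\sfw\odot\sfu}_I-\av{\sfw\odot\sfu}|\leq\frac{\kappa^{\fC}}{\sqrt m}.
\]
For the second form we use $\sum_j|M_{ij}|\leq\sqrt m\,\|M\|_{2\to2}$ to get
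\[
\bigg|\frac1{m^2}\sum_{i,j}\Gamma_{ij}M_{ij}\sfw_i\sfu_j\bigg|\leq\frac k{\sqrt m}\|M\|_{2\to2}\|\sfw\|_\infty\|\sfu\|_\infty\leq\frac{\kappa^{\fC}}{\sqrt m}.
\]
The exchanged forms obey the same bounds, as $\Gamma$ is symmetric. Integrating these tail bounds over $\kappa\geq\ln m$ shows that \eqref{e:heat} is at most $(\ln m)^{\fC}/\sqrt m$ in absolute value. This proves \eqref{e:compare}.

Now sum \eqref{e:compare} with $k=2$. For each $m$ the sequence $\mu_{2^jm}$ converges as $j\to\infty$, and for large $m$ its limit is within $(\ln m)^{\fC}/\sqrt m$ of $\mu_m$. The limit does not depend on $m$, because \eqref{e:compare} gives $\mu_{2^jk}-\mu_{2^j}\to0$ for every fixed $k$. Call it $\mu(\sfv)$. Finally $|\mu_m|\leq(\ln m)^{\fC}$ by Lemmas \ref{l:ball} and \ref{l:conc}. Taking for $m$ one large constant gives $|\mu(\sfv)|\leq\fC$.
\end{proof}

\section{A Priori Estimates}\label{s:prior}

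Apply Lemma \ref{l:ball} to the words $h^\ell_\al$ and $b^\ell_\al$. On a good ball of radius $R$ they have Euclidean norm at most $R^{\fC}\sqrt m$ and Jacobian at most $R^{\fC}$. So \eqref{e:grad} and its derivative give, on this ball,
\begin{equation}\label{e:hessf}
\|\nabla f_\al\|_2\leq R^{\fC},\qquad\|\nabla^2f_\al\|_{2\to2}\leq R^{\fC}/\sqrt m .
\end{equation}

\begin{proposition}\label{p:flow}
For every $\kappa\geq\ln m$, the following holds with probability at least $1-e^{-\fc\kappa^2}$. We have $L(\theta_0)\leq\kappa^{\fC}$, and for each $0\leq t\leq\sqrt m/\kappa^{\fC'}$ the point $\theta_t$ lies in a good ball of radius $\kappa^{\fC}$.
\end{proposition}

\begin{proof}
Let $\varphi_t$ be the flow map of \eqref{e:gd}, and let $B=B(\theta_0,\kappa)$. Each of the closed sets
\[
\{f_\al\geq0\},\qquad\{f_\al\leq0\},\qquad\varphi_q^{-1}(E(\sfv,i))\quad(\sfv\in\fD,\ 1\leq i\leq m,\ q=0,1,\dots,\lfloor\sqrt m\rfloor)
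\]
contains $\theta_0$ with probability at least $1/2$. This follows from the symmetry $a\mapsto-a$ for the first two, and from \eqref{e:typical} for the third. By (G1) and Lemma \ref{l:conc} with $k=1$, we may assume that $B$ is good and meets all these sets. The rest of the proof is deterministic.

Each $f_\al$ vanishes somewhere in $B$, so \eqref{e:hessf} gives $|f_\al|\leq\kappa^{\fC}$ on $B$. We can therefore fix a radius $R=\kappa^{\fC}$ such that
\[
R\geq3\kappa+\sup_B\sqrt L .
\]
Consider any good ball of radius $R$ whose center has loss at most $R^2$. On it, \eqref{e:hessf} gives first $n^{-1}\sum_\al|f_\al-y_\al|\leq R^{\fC}$, and then
\begin{equation}\label{e:convex}
\nabla^2L=\frac1n\sum_\al\nabla f_\al\nabla f_\al^\top+\frac1n\sum_\al(f_\al-y_\al)\nabla^2f_\al\succeq-\frac1T\,{\rm Id},\qquad T=\frac{\sqrt m}{R^{\fC}}.
\end{equation}
With this $T$ fixed, we prove by induction on the integer $0\leq q\leq T$ that
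\begin{equation}\label{e:stable}
\|\varphi_q(\theta)-\theta_q\|_2\leq e^{q/T}\kappa\qquad\text{for all }\theta\in B.
\end{equation}

This is clear for $q=0$. Suppose it holds for $q$, and put $B_q=B(\theta_q,R)$. Then $\varphi_q(B)\subset B(\theta_q,3\kappa)$, so $B_q$ meets every $E(\sfv,i)$. By \eqref{e:length},
\[
N(\theta_q)\leq\kappa+\fC\sqrt{qL(\theta_0)/m}\leq R.
\]
Thus $B_q$ is good, and \eqref{e:convex} holds on it because $L(\theta_q)\leq L(\theta_0)\leq R^2$. By \eqref{e:length} again, a trajectory starting in $B$ moves at most $\sup_B\sqrt L$ in unit time, so it stays in $B_q$ during $[q,q+1]$. Since $B_q$ is convex, on this time interval
\[
\del_t\|\varphi_t(\theta)-\theta_t\|_2^2=-2(\varphi_t(\theta)-\theta_t)\cdot\big(\nabla L(\varphi_t(\theta))-\nabla L(\theta_t)\big)\leq\frac2T\|\varphi_t(\theta)-\theta_t\|_2^2 .
\]
This gives \eqref{e:stable} for $q+1$. Along the way we have shown that $\theta_t$ lies in the good ball $B_{\lfloor t\rfloor}$ for every $t\leq T$.
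\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main1}]
The existence of the flow and the hierarchy were established in Section \ref{s:outline}. Work on the events of Proposition \ref{p:flow} and of Lemma \ref{l:conc} with $k=1$. Let $\sfv$ be as in Proposition \ref{p:limit}, and let $t\leq\sqrt m/\kappa^{\fC'}$. By Lemma \ref{l:ball}, we have $|\av\sfv|\leq\kappa^{\fC}$ and $\|\nabla\av\sfv\|_2\leq\kappa^{\fC}/\sqrt m$ along the trajectory up to time $t$. Its length is at most $\kappa^{\fC}\sqrt t$ by \eqref{e:length}. Hence
\[
|\av{\sfv(\theta_t)}-\mu(\sfv)|\leq|\av{\sfv(\theta_t)}-\av{\sfv(\theta_0)}|+|\av{\sfv(\theta_0)}-\mu_m|+|\mu_m-\mu(\sfv)|\leq\kappa^{\fC}\sqrt{\frac{1+t}m}.
\]
Define $\fK^{(r)}$ by replacing each $\av\sfv$ with $\mu(\sfv)$ in the polynomial of Proposition \ref{p:poly}. It is deterministic, bounded and independent of $m$. The polynomial is fixed and its arguments are at most $\kappa^{\fC}$, so the last display gives \eqref{e:main}.

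The isometry $a\mapsto-a$ preserves the law of $\theta_0$ and changes the sign of each $f_\al$. By \eqref{e:defK} it multiplies $K^{(r)}$ by $(-1)^r$. For odd $r$, each value of $\fK^{(r)}$ is thus a deterministic limit in probability of symmetric random variables, so it is zero.
\end{proof}

\section{Proof of Corollary \ref{c:change} and Theorem \ref{t:main2}}\label{s:cproof}

This appendix follows the argument of \cite[Appendix C]{HY}. On the event of Theorem \ref{t:main1} we have $n^{-1}\sum_\beta|f_\beta(t)-y_\beta|\leq\sqrt{2L(\theta_0)}\leq\kappa^{\fC}$. For $t$ and $r$ as in \eqref{e:main}, the quantities $k_r=\sup_{s\leq t}\|K_s^{(r)}\|_\infty$ satisfy
\begin{equation}\label{e:kr}
k_r\leq\frac{\kappa^{\fC}}{m^{r/2-1}},\qquad\text{and}\qquad k_r\leq\frac{\kappa^{\fC}\sqrt{1+t}}{m^{(r-1)/2}}\quad\text{for odd }r.
\end{equation}

\begin{proof}[Proof of Corollary \ref{c:change}]
The bound on $k_3$ and \eqref{e:nth2} give \eqref{e:change}. Next, $\la\leq K^{(2)}_0(x_1,x_1)\leq\kappa^{\fC}$. So if $\fC'$ in \eqref{e:time} is large, that time range is contained in the range of \eqref{e:main}. For $t$ in it, put
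\begin{equation}\label{e:eta}
\tau=\min\Big\{t,\frac n\la\Big\},\qquad\eta=\frac{\tau t(1+t)}m\leq\Big(1+\frac n\la\Big)\frac{t^2}m\leq\kappa^{\fC-2\fC'}.
\end{equation}
We choose $\fC'$ last, so that each quantity $\kappa^{\fC}\eta$ below is at most $1/2$.

If $t\leq n/\la$, the claim on the loss holds because the loss decreases. If $t>n/\la$, then \eqref{e:change} gives $\|K^{(2)}_s-K^{(2)}_0\|_{2\to2}\leq n\kappa^{\fC}t(1+t)/m=\kappa^{\fC}\eta\la$ for $s\leq t$. Hence
\begin{equation}\label{e:eig}
K_s^{(2)}\succeq\frac\la2\,{\rm Id},\qquad 0\leq s\leq t,
\end{equation}
and \eqref{e:nth1} gives $\del_sL(\theta_s)\leq-(\la/n)L(\theta_s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main2}]
Let $t$ satisfy \eqref{e:time}, and put
\[
\delta=\sup_{s\leq t}\frac{\|f(s)-\tilde f(s)\|_2}{\sqrt n},\qquad\Delta_r=\sup_{s\leq t}\|K_s^{(r)}-\tilde K_s^{(r)}\|_\infty,\qquad\varepsilon=\frac{(1+t)t^{p-1}}{m^{p/2}}.
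\]
Suppose for now that the truncated solution exists on $[0,t]$ and that $\delta\leq1$. Then $n^{-1}\sum_\beta|\tilde f_\beta-y_\beta|\leq\kappa^{\fC}$ there. Subtracting the two hierarchies gives
\[
\Delta_r\leq\kappa^{\fC}t\,\Delta_{r+1}+t\,k_{r+1}\delta\quad(2\leq r\leq p),\qquad\Delta_{p+1}=k_{p+1}.
\]
We iterate this and apply \eqref{e:kr}, using its second bound for $r=3$ and $r=p+1$. Since $t\leq\sqrt m$,
\begin{equation}\label{e:D2}
\Delta_2\leq\kappa^{\fC}\Big(t^{p-1}k_{p+1}+\delta\sum_{r=3}^{p+1}t^{r-2}k_r\Big)\leq\kappa^{\fC}\Big(\varepsilon+\frac{t(1+t)}m\,\delta\Big).
\end{equation}

The outputs satisfy
\[
\del_s(f-\tilde f)=-\frac1nK_s^{(2)}(f-\tilde f)-\frac1n(K_s^{(2)}-\tilde K_s^{(2)})(\tilde f-y),
\]
where the last term has Euclidean norm at most $\kappa^{\fC}\sqrt n\,\Delta_2$. The matrix $K^{(2)}_s$ is positive semidefinite, and it obeys \eqref{e:eig} if $t>n/\la$. In both cases Gr\"onwall's inequality gives $\delta\leq\kappa^{\fC}\tau\Delta_2$. Inserting this in \eqref{e:D2} yields $\Delta_2\leq\kappa^{\fC}\varepsilon+\kappa^{\fC}\eta\Delta_2$. By \eqref{e:eta},
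\[
\Delta_2\leq\kappa^{\fC}\varepsilon,\qquad\delta\leq\kappa^{\fC}\tau\varepsilon=\kappa^{\fC}\eta\,(t/\sqrt m)^{p-2}\leq1/2 .
\]
These are the two claimed bounds. They improve $\delta\leq1$ to $\delta\leq1/2$, and the recursion bounds every $\Delta_r$. By continuity, starting from $t=0$, the truncated solution exists and satisfies them in the whole range \eqref{e:time}.
\end{proof}

\end{document}
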